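# How often must a platoon switch between cruise control and adaptive cruise control? Limits for small leader disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Commercial adaptive cruise control (ACC) amplifies speed disturbances along a platoon. Shang and Wang recently showed that this can be repaired without altering the controller, by letting every vehicle blend ACC continuously with cruise control (CC). We ask how little switching is enough when each vehicle must be in one mode or the other. We use their CC and linear ACC laws, with identical vehicles traveling below the set speed, no noise, and small bounded disturbances of the leader only.

When the leader's motion is known in advance, we find the exact threshold. Suppose that ACC amplifies the frequencies below $\omega_c$. At any rate above $\omega_c/\pi$ switches per second, the first follower alone can make the disturbance decay geometrically along a platoon of any length. At a total rate $R<\omega_c/\pi$, however it is shared among $N$ followers, the optimal worst-case small-signal gain is $\lambda(R)^{N+o(N)}$, with $\lambda(R)>1$ given in closed form. For calibrated gains, the threshold is one switch every 11.5 s. Without advance knowledge, and with a fixed minimum time between a vehicle's CC activations, a small-signal peak gain independent of $N$ requires at least $(\tfrac12-o(1))\ln N/\ln\ln N$ switching vehicles. If that minimum time is short enough, $\log_2N$ suffice.

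**Keywords:** Cruise control · Adaptive cruise control · String stability · Switching rate · Sampling theory

## 1 Introduction

Adaptive cruise control is now common in production vehicles, and field tests have found commercial systems to be string unstable [1]: a small disturbance grows as it passes from one vehicle to the next. One remedy is a new controller, and nonlinear designs that combine safety with string stability are available [2, 3, 4]. Another is to insert a sufficient fraction of suitably controlled vehicles [5]. Both require access to the control law.

Shang and Wang [6] propose to keep the CC and ACC laws and to design only the transition between them. In their model, every vehicle applies a convex combination of the two accelerations. They derive a local string stability condition and report a reduction of up to 39.7% in average speed variation (ASV). A device that can only select a mode cannot apply such a combination, although it can imitate one by rapid toggling. This raises the question of how far their intervention can be reduced: how many switches, by how many vehicles, does string stability require?

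Related work addresses different questions. Eslami and Yu [7] give conditions under which string stability survives mode changes. Farnam and Sarlette [8] prove impossibility results for controllers based on relative measurements, including sampled controllers. The closest ideas come from signal processing. Logan's click modulation [9] and the pulse-width sampling theorem [10] encode a low-pass signal in the jump times of a binary signal, and Landau [11] identified spectral measure as the critical sampling density. These results do not settle the platoon problem. The force produced by a switch depends on the state, each of the $N$ vehicles filters its switches differently, and switch times may be adapted to the disturbance. We know of no earlier determination of the switching rate needed for string stability.

We study identical, noise-free vehicles with string-unstable ACC, near an equilibrium below the set speed. The contributions are as follows.

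i) We bound the worst-case small-signal ASV from below for every schedule with a given total switching rate, even a centralized schedule that knows the future.

ii) We attain the exponential rate of this bound with one switching vehicle that knows the leader's motion. Above the threshold, this design gives geometric decay on an amplitude range independent of $N$ (Theorem 4.3).

iii) For causal switching with a sufficiently short fixed time between CC activations, we determine the number of switching vehicles needed for bounded small-signal peak gain, up to a factor $O(\ln\ln N)$ (Theorem 5.1).

Section 2 presents the model. Section 3 proves the lower bound, and Section 4 constructs the matching design. Section 5 treats causal switching. Section 6 evaluates the results for calibrated gains, and Section 7 concludes.

## 2 A switched dynamical model of CC and ACC

### 2.1 Microscopic Vehicle Dynamics

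Vehicle $0$ leads followers $n=1,\dots,N$, and time ranges over $\mathbb R$. Vehicle $n$ has position $x_n$, speed $v_n$, length $l$ and spacing $s_n=x_{n-1}-x_n-l$. Following [6],

$$
\dot v_n=\mathcal I_ng_n+(1-\mathcal I_n)h_n,\qquad g_n=k_P(v_d-v_n),\qquad h_n=k_1(s_n-\tau v_n-\eta)+k_2\dot s_n, \tag{1}
$$

with positive parameters. We require $\mathcal I_n(t)\in\{0,1\}$, with finitely many jumps on bounded intervals. A *pulse* is a maximal interval spent in CC mode. An *operation* is a choice of schedules $\mathcal I_n$ together with a solution of (1) with continuous speeds.

Fix $0<v^*<v_d$, and put

$$
s^*=\eta+\tau v^*,\qquad G=k_P(v_d-v^*),\qquad k_3=k_2+k_1\tau .
$$

The deviations $y_n=x_n-v^*t+n(s^*+l)$ satisfy

$$
\ddot y_n+k_3\dot y_n+k_1y_n=f_n+w_n, \tag{2}
$$

where

$$
f_n=k_1y_{n-1}+k_2\dot y_{n-1},\qquad w_n=\mathcal I_nd_n,\qquad d_n=g_n-h_n=G-f_n+(k_3-k_P)\dot y_n+k_1y_n .
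$$

The ACC transfer function is

$$
T(z)=\frac{k_2z+k_1}{D(z)},\qquad D(z)=z^2+k_3z+k_1 .
$$

We assume throughout that ACC is string unstable, that is,

$$
\omega_c^2:=2k_1\left(1-k_2\tau-\tfrac12k_1\tau^2\right)>0 .
$$

### 2.2 Switching Rate and Performance Measures

Let $\mathcal L_\varepsilon$ be the set of leaders $y_0\in C^1(\mathbb R)$ with $\|y_0\|,\|\dot y_0\|\le\varepsilon$. Here $\|\cdot\|$ is the supremum norm, and units are fixed. The *rate* of an operation is

$$
\limsup_{t\to\infty}\frac1t\,\#\{\text{switches of all followers in }[0,t]\}.
$$

We measure performance by

$$
\mathrm{ASV}=\limsup_{t\to\infty}\frac1{Nt}\sum_{n=1}^N\int_0^t|\dot y_n|,\qquad \mathrm{Peak}=\max_{1\le n\le N}\|\dot y_n\| .
$$

As in [6], stability is a local notion. The optimal small-signal gains are

$$
\gamma_N(R)=\liminf_{\varepsilon\downarrow0}\ \sup_{y_0\in\mathcal L_\varepsilon}\inf\frac{\mathrm{ASV}}{\varepsilon},\qquad
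\Gamma_N(R)=\limsup_{\varepsilon\downarrow0}\ \sup_{y_0\in\mathcal L_\varepsilon}\inf\frac{\mathrm{Peak}}{\varepsilon}.
$$

The infima run over all operations of rate at most $R$, so the designer knows the entire leader trajectory. Clearly $\gamma_N\le\Gamma_N$.

**Remark 2.1.** With continuous weights both gains would vanish. The first follower could hold $y_1\equiv(k_1+k_2)\varepsilon/k_1$ by using $\mathcal I_1=w/(G+w)$, where $w=k_1y_1-f_1\ge0$. The limits below are therefore the cost of using pure modes.

### 2.3 Mathematical Preliminaries

A stable, strictly proper transfer function acts by convolution with its causal kernel, which is bounded and decays exponentially. Positive constants $c,C$ do not depend on $N$ or $\varepsilon$.

For a symmetric open set $E\subset\mathbb R$, let $\mathcal F(E)$ consist of the Schwartz functions whose Fourier transforms have compact support in $E$. A bounded function $x$ has *no spectrum in $E$* if $\int xF=0$ for all $F\in\mathcal F(E)$. Stable transfer functions preserve this property.

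**Lemma 2.2.** *There is $\mu_0>0$ with the following property. Let $f_n$ be bounded, and let vehicle $n$ spend at most $\mu\le\mu_0$ in CC mode during every unit interval. Then (2) has exactly one solution with $y_n,\dot y_n$ bounded. It depends causally on $(f_n,\mathcal I_n)$, and*

$$
\|y_n\|+\|\dot y_n\|+\|d_n-G\|\le C(\|f_n\|+\mu).
$$

*For fixed $f_n$, almost everywhere convergence of such schedules implies pointwise convergence of $d_n$.*

*Proof.* A bounded solution satisfies $y_n=D^{-1}(f_n+\mathcal I_nd_n)$. With $\Theta=((k_3-k_P)z+k_1)/D$, the equation is therefore equivalent to

$$
d_n=G-f_n+\Theta f_n+\Theta(\mathcal I_nd_n).
$$

The operator $x\mapsto\Theta(\mathcal I_nx)$ has norm at most $C\mu$, which is at most $\frac12$ for small $\mu_0$. Its Neumann series gives existence, uniqueness, causality and the estimate. Dominated convergence in each term gives the last assertion. ∎

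**Lemma 2.3.** *Suppose that $x$ has no spectrum in $E$, and that $|T(i\omega)|\le\lambda$ outside a compact subset of $E$. Then $\|T^nx\|\le Cn\lambda^n\|x\|$ for $n\ge1$.*

*Proof.* Choose $\chi\in C_c^\infty(E)$ equal to $1$ near the compact subset. On $x$, the operator $T^n$ acts as the multiplier $m_n=(1-\chi)T^n$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its kernel has $L^1$ norm at most $C(\|m_n\|_2+\|m_n'\|_2)$. This is at most $Cn\lambda^n$, since $T$ and $T'$ are square integrable on the imaginary axis. ∎

## 3 String stability analysis

### 3.1 The Amplified Band

Direct calculation gives

$$
1-|T(i\omega)|^{-2}=\frac{\omega^2(\omega_c^2-\omega^2)}{k_1^2+k_2^2\omega^2}. \tag{3}
$$

Thus ACC amplifies exactly the frequencies $0<|\omega|<\omega_c$. Put $R^*=\omega_c/\pi$. For $0\le R<R^*$, define

$$
\theta(R)=\frac{\sqrt{k_1^2+k_2^2(\omega_c^2-\pi^2R^2)}-k_1}{k_2^2},\qquad \lambda(R)=\frac1{\sqrt{1-\theta(R)^2}} . \tag{4}
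$$

We have $k_2^2\theta^2+2k_1\theta=\omega_c^2-\pi^2R^2$, so $0<\theta<1$. By (3), for $\omega>0$ the inequality $|T(i\omega)|\ge\lambda(R)$ is equivalent to $|\omega-k_1\theta/\omega|\le\pi R$. Hence

$$
B(R)=\{\omega>0:|T(i\omega)|\ge\lambda(R)\}
$$

is a compact interval of length $\pi R$. The function $\lambda$ decreases continuously and strictly from $\max_\omega|T(i\omega)|$ to $1$.

### 3.2 What a Limited Number of Switches Can Do

We first show that a small response forces short pulses.

**Lemma 3.1.** *Fix $N,L,C_0$. Suppose that, on a window $W$ of length $L$, there are at most $C_0$ switches, $|\dot y_0|\le\varepsilon$, and $\int_W|\dot y_n|\le C_0\varepsilon$ for every follower. As $\varepsilon\to0$, the pulses restricted to $W$ have length $O(\sqrt\varepsilon)$, and $d_n=G+O(\sqrt\varepsilon)$ on $W$. The implied constants may depend on $N,L,C_0$.*

*Proof.* Write $u_n=\dot y_n$ and $e_n=s_n-s^*$. Then $e_n$ varies by $O(\varepsilon)$ on $W$, and

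$$
g_n=G-k_Pu_n,\qquad h_n=k_1e_n+k_2u_{n-1}-k_3u_n .
$$

Fix $t_0\in W$. On an interval $J\subset W$ of constant mode, integration shows that $u_n$ is within $O(\varepsilon)$ of an affine function. Its slope $\sigma$ is $G$ in CC mode and $k_1e_n(t_0)$ in ACC mode. Consequently,

$$
|\sigma|\,|J|^2/4\le\int_J|u_n|+O(\varepsilon)=O(\varepsilon).
$$

This bounds the pulse lengths. Each follower must then have an ACC interval of length bounded below, which gives $e_n=O(\varepsilon)$. It follows that $\int_W|\dot u_n|=O(\sqrt\varepsilon)$, and hence $\sup_W|u_n|=O(\sqrt\varepsilon)$. The estimate for $d_n=g_n-h_n$ follows. ∎

A short pulse is essentially described by two numbers, its time and its area. The next lemma turns this count into an approximation bound, following Warren's method [12].

**Lemma 3.2.** *Let $p\ge1$, let $\mathcal K$ be a finite set of positive integers, let $A_{nk}\in\mathbb C$, and let $\mathcal V\subset\mathbb C^{\mathcal K}$ be a real subspace. Form $\mathcal M\subset\mathbb R^Q$ by keeping $Q$ specified real coordinates of the vectors*

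$$
v+\Big(\sum_{j=1}^pa_jA_{n_jk}e^{-ik\vartheta_j}\Big)_{k\in\mathcal K},\qquad v\in\mathcal V,\quad a_j,\vartheta_j\in\mathbb R,\quad 1\le n_j\le N .
$$

*Suppose that $2p+\dim\mathcal V\le(1-\beta)Q$ with $0<\beta<1$, and put $H=\max\{N,2\max\mathcal K+1\}$. Then some $\xi\in[0,1]^Q$ has maximum-norm distance at least $\frac14(32H^2)^{-1/\beta}$ from $\mathcal M$.*

*Proof.* Let $K=\max\mathcal K$. Substituting $e^{-i\vartheta}=(1-is)/(1+is)$ and $a=\alpha(1+s^2)^K$ gives

$$
ae^{-ik\vartheta}=\alpha(1-is)^{2k}(1+s^2)^{K-k}.
$$

A dense subset of $\mathcal M$ is therefore a union of $N^p\le H^Q$ images of polynomial maps. These maps have degree at most $H$ in $\nu=2p+\dim\mathcal V$ variables.

Warren's theorem [12] states that $r\ge\nu$ real polynomials of degree at most $H$ in $\nu$ variables have at most $(4eHr/\nu)^\nu$ strict sign patterns. Divide $[0,1]^Q$ into $M^Q$ open cubes, where $M=\lceil(32H^2)^{1/\beta}\rceil$. The cube containing an image point is determined by the signs of $Q(M+1)$ polynomials. Since $(Q/\nu)^\nu\le e^{Q/e}$, the number of cubes met is at most

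$$
H^Q(8eHQM/\nu)^\nu<(32H^2)^QM^{(1-\beta)Q}\le M^Q .
$$

Take $\xi$ to be the center of a cube that is missed. ∎

Note that $\mathcal M$ is invariant under multiplication by real scalars.

### 3.3 The Lower Bound

**Proposition 3.3.** *If $0\le R<R'<R^*$, then $\gamma_N(R)\ge cN^{-C}\lambda(R')^N$.*

*Proof.* **Choice of the leader.** Fix $R<R''<R'$ and write $B(R')=[\omega_-,\omega_+]$. Put $L=L_0N$, $\omega_k=2\pi k/L$ and $\mathcal K=\{k:\omega_k\in B(R')\}$. We apply Lemma 3.2 with all $Q=2|\mathcal K|\ge R'L-2$ real coordinates and

$$
p=\lfloor R''L/2\rfloor+N,\qquad A_{nk}=\frac1{D(i\omega_k)T(i\omega_k)^n}.
$$

Let $\mathcal V$ be the real span of the $2N$ vectors $(A_{nk})_k$ and $(i\omega_kA_{nk})_k$. Then $2p+\dim\mathcal V\le R''L+4N$. For a large constant $L_0$, the lemma applies with $\beta$ independent of $N$ and $H\le CN$. It gives $\xi\in\mathbb C^{\mathcal K}$ with $|\xi_k|\le\sqrt2$, at distance at least $cN^{-C}$ from $\mathcal M$. Define

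$$
y_0(t)=2\varepsilon c_N\operatorname{Re}\sum_{k\in\mathcal K}\xi_ke^{i\omega_kt},\qquad c_N=\frac1{3|\mathcal K|\max\{1,\omega_+\}} .
$$

This leader belongs to $\mathcal L_\varepsilon$.

**Choice of a window.** Let $\gamma>\gamma_N(R)$. Along a sequence $\varepsilon\to0$, the leader admits operations of rate at most $R$ with $\mathrm{ASV}\le\gamma\varepsilon$. Fix $C_0$ with $R/R''+1/C_0<1$. By Markov's inequality, some window $W=[jL,(j+1)L)$ has at most $R''L$ switches and satisfies

$$
\sum_{n=1}^N\int_W|\dot y_n|\le C_0NL\gamma\varepsilon. \tag{5}
$$

This window meets at most $p$ pulses.

**Fourier coefficients.** Put $\hat x(k)=L^{-1}\int_Wxe^{-i\omega_kt}\,dt$. Integrating (2) by parts gives

$$
\hat y_n=T\hat y_{n-1}+D^{-1}(\hat w_n+\alpha_n+i\omega_k\beta_n).
$$

Here $T,D$ are evaluated at $i\omega_k$, and the boundary terms $\alpha_n,\beta_n$ are real and independent of $k$. Therefore

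$$
T(i\omega_k)^{-N}\hat y_N(k)=\varepsilon c_N\xi_k+\sum_{n=1}^NA_{nk}\big(\hat w_n(k)+\alpha_n+i\omega_k\beta_n\big). \tag{6}
$$

Let $J$ be a pulse restricted to $W$, with midpoint $t_J$. Lemma 3.1 and the symmetry of $J$ about $t_J$ give

$$
\int_Jd_ne^{-i\omega_kt}\,dt=e^{-i\omega_kt_J}\int_Jd_n\,dt+O(\varepsilon^{3/2}).
$$

Thus, for fixed $N$, the sum in (6) is within $o(\varepsilon)$ of $\mathcal M$. For some $k$, the left side of (6) consequently has modulus at least $cN^{-C}\varepsilon-o(\varepsilon)$.

Another integration by parts and (5) give $|\hat y_N(k)|\le2C_0N\gamma\varepsilon/\omega_-$. Since $|T(i\omega_k)|\ge\lambda(R')$, letting $\varepsilon\to0$ yields $\gamma\ge cN^{-C}\lambda(R')^N$. ∎

## 4 Optimal switching design

The first follower will remove the most amplified frequencies from its own motion. Near equilibrium, a pulse can only add acceleration. We therefore start with a positive pulse train that does not excite these frequencies, and then adjust its times and areas.

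In Sections 4.1 and 4.2, fix $R>0$ and one of the following sets:

- **Low-pass case:** $E=(-\Omega,\Omega)$, where $0<\Omega<\pi R$.
- **Band-pass case:** $E=\{\omega_-<|\omega|<\omega_+\}$, where $\omega_->0$ and $0<\omega_+-\omega_-<\pi R$.

### 4.1 The Reference Pulse Train

**Lemma 4.1.** *There are an increasing sequence $(t_j)_{j\in\mathbb Z}$ with periodic gaps and density at most $R/2$, positive periodic weights $r_j$, a constant $\bar r$, and real functions $\phi_j,\psi_j$ such that every $F\in\mathcal F(E)$ satisfies*

$$
\sum_jr_jF(t_j)=\bar r\int F,\qquad F=\sum_j\big[F(t_j)\phi_j+F'(t_j)\psi_j\big]. \tag{7}
$$

*The translates $\phi_j(t_j+\cdot)$ and $\psi_j(t_j+\cdot)$ belong to a finite set of Schwartz functions.*

*Proof.* In each case, let $\kappa$ be a real Schwartz function with $\kappa(0)=1$ and spectrum in a sufficiently small neighborhood of zero.

**Case (i): low-pass.** Take $t_j=2j/R$, $r_j=1$ and $\bar r=R/2$. The first identity is Poisson's summation formula. The derivative sampling theorem [13] states that a Schwartz function $U$ with spectrum in $[-\pi R,\pi R]$ satisfies

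$$
U(t)=\sum_j\big[U(t_j)+(t-t_j)U'(t_j)\big]S(t-t_j),\qquad S(t)=\Big(\frac{\sin(\pi Rt/2)}{\pi Rt/2}\Big)^2 .
$$

Apply it to $U(s)=F(s)\kappa(t-s)$ and evaluate at $s=t$. This gives the second identity, with

$$
\phi_j(t_j+t)=S(t)\big(\kappa(t)-t\kappa'(t)\big),\qquad \psi_j(t_j+t)=tS(t)\kappa(t).
$$

**Case (ii): band-pass.** Let $\bar\omega$ and $b$ be the center and half-width of $[\omega_-,\omega_+]$, so that $b<\bar\omega$. Take $t_0=0$, and let the gaps be a periodic sequence of odd multiples of $\pi/\bar\omega$. Then

$$
\cos\bar\omega t_j=(-1)^j,\qquad\sin\bar\omega t_j=0 .
$$

The available densities are dense in $(0,\bar\omega/\pi]$. We may therefore choose a density $\varrho$ with $b/\pi<\varrho\le R/2$. Write $t_{j+K}=t_j+P$ with $K$ even, and set

$$
\Pi(z)=\prod_{j=1}^K\sin\frac{\pi(z-t_j)}P .
$$

Its zeros are exactly the $t_j$, and the signs of $\Pi'(t_j)$ alternate. On expanding squares that stay a fixed distance from these zeros, $|\Pi(z)|\ge ce^{\pi\varrho|\operatorname{Im}z|}$.

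Let $U\in\mathcal F((-b,b))$. By the Paley–Wiener estimates, the integrals of $U(z)/\Pi(z)$ and $U(z)\kappa(t-z)/((z-t)\Pi(z))$ around these squares tend to zero. Summing residues gives

$$
\sum_j\frac{U(t_j)}{\Pi'(t_j)}=0,\qquad U=\sum_jU(t_j)\ell_j,\qquad\text{where }\ \ell_j(t)=\frac{\Pi(t)\kappa(t-t_j)}{\Pi'(t_j)(t-t_j)} . \tag{8}
$$

As in quadrature sampling [14], write $F=U\cos\bar\omega t+V\sin\bar\omega t$ with $U,V\in\mathcal F((-b,b))$. Then

$$
U(t_j)=(-1)^jF(t_j),\qquad (U'+\bar\omega V)(t_j)=(-1)^jF'(t_j).
$$

The first identity in (7) follows with $r_j=1/|\Pi'(t_j)|$ and $\bar r=0$. Expanding $U$ and $U'+\bar\omega V$ by (8) gives the second, with

$$
\phi_j=(-1)^j\Big(\ell_j\cos\bar\omega t-\frac{\ell_j'\sin\bar\omega t}{\bar\omega}\Big),\qquad\psi_j=(-1)^j\frac{\ell_j\sin\bar\omega t}{\bar\omega}.\qquad∎
$$

### 4.2 Exact Cancellation by One Vehicle

**Proposition 4.2.** *There are $\varepsilon_0,C>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $y_0\in\mathcal L_\varepsilon$, the first follower has an operation of rate at most $R$, and there is a constant $\bar y$, such that*

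$$
\|y_1\|+\|\dot y_1\|+|\bar y|\le C\varepsilon
$$

*and neither $y_1-\bar y$ nor $\dot y_1$ has spectrum in $E$.*

*Proof.* Let $\delta$ be a small constant, let $\varepsilon\le\varepsilon_0=\delta^4$, and put $\mu=\varepsilon/\delta^2\le\delta^2$. For $(a,b)\in X=[-\delta,\delta]^{\mathbb Z}\times[-\delta,\delta]^{\mathbb Z}$, use the pulses

$$
J_j=\big[t_j+b_j,\ t_j+b_j+\mu r_j(1+a_j)\big).
$$

For small $\delta$ they are disjoint, and their switching rate is at most $R$. Lemma 2.2 provides a motion with $d_1=G+O(\mu)$.

For a smooth function $F$, put

$$
[F]_j=\max_{|t-t_j|\le1}(|F|+|F'|+|F''|),\qquad\|F\|_*=\int|F|+\sum_j[F]_j .
$$

Taylor's formula gives

$$
\frac1{G\mu r_j}\int_{J_j}d_1F=(1+a_j)F(t_j)+b_jF'(t_j)+O(\delta^2)[F]_j .
$$

Also $\|f_1\|/\mu\le C\delta^2$. Hence the linear functional

$$
\mathcal E(F)=\frac1{G\mu}\int(f_1+w_1)F-\sum_jr_j\big[(1+a_j)F(t_j)+b_jF'(t_j)\big]
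$$

satisfies $|\mathcal E(F)|\le C\delta^2\|F\|_*$, with $C$ independent of $\delta$.

The norms $\|\phi_j\|_*$ and $\|\psi_j\|_*$ are uniformly bounded. For small $\delta$, the map

$$
(a,b)\longmapsto\big(-\mathcal E(\phi_j)/r_j,\ -\mathcal E(\psi_j)/r_j\big)_{j\in\mathbb Z}
$$

therefore sends $X$ into itself. It is continuous in the product topology, by Lemma 2.2 and dominated convergence. Since $X$ is compact and convex, the Schauder–Tychonoff theorem gives a fixed point.

At this point, take $F\in\mathcal F(E)$. Its expansion in (7) converges absolutely in $\|\cdot\|_*$, so

$$
\mathcal E(F)=-\sum_jr_j\big[a_jF(t_j)+b_jF'(t_j)\big].
$$

By the definition of $\mathcal E$ and the first identity in (7),

$$
\int(f_1+w_1)F=G\mu\sum_jr_jF(t_j)=G\mu\bar r\int F .
$$

Thus $f_1+w_1-G\mu\bar r$ has no spectrum in $E$. Applying $1/D$ and $z/D$ proves the spectral claim with $\bar y=G\mu\bar r/k_1$. The bounds follow from Lemma 2.2, because $\delta$ is fixed. ∎

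### 4.3 The Optimal Trade-off

**Theorem 4.3.** *Consider the model of Section 2, with the leader's motion known in advance. Let $R^*=\omega_c/\pi$, and let $\lambda$ be given by (4).*

**Subcritical regime ($0\le R<R^*$).** *The optimal small-signal gains satisfy*

$$
\lim_{N\to\infty}\gamma_N(R)^{1/N}=\lim_{N\to\infty}\Gamma_N(R)^{1/N}=\lambda(R)>1 .
$$

**Supercritical regime ($R>R^*$).** *There are $C,\varepsilon_0>0$ and $\rho<1$, independent of $N$, such that every $y_0\in\mathcal L_\varepsilon$ with $\varepsilon\le\varepsilon_0$ admits an operation of rate at most $R$ with*

$$
\|v_n-v^*\|+\|s_n-s^*\|\le C\rho^n\varepsilon\qquad(1\le n\le N).
$$

*Both upper bounds are achieved with vehicles $2,\dots,N$ permanently in ACC mode.*

*Proof.* Operate the first follower as in Proposition 4.2, and give the others their bounded ACC motions. Since $T(0)=1$,

$$
y_n-\bar y=T^{n-1}(y_1-\bar y),\qquad\dot y_n=T^{n-1}\dot y_1 .
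$$

If $R>R^*$, choose $\omega_c<\Omega'<\Omega<\pi R$ and $E=(-\Omega,\Omega)$. Then $\sup_{|\omega|\ge\Omega'}|T(i\omega)|<1$. Lemma 2.3 gives geometric decay of the speed deviations and of $s_n-s^*=y_{n-1}-y_n$.

If $0<R<R^*$, choose $0<R_1<R_2<R$, and let $E$ be the interior of $B(R_2)\cup(-B(R_2))$. It contains the compact set $B(R_1)\cup(-B(R_1))$. Lemma 2.3 gives $\Gamma_N(R)\le CN\lambda(R_1)^N$. Now let $R_1\uparrow R$ here and $R'\downarrow R$ in Proposition 3.3. For $R=0$, the upper bound follows from pure ACC and Lemma 2.3 with $E=\varnothing$. ∎

**Remark 4.4.** Sharing the switching budget among many vehicles cannot improve the growth factor. Neither that factor nor the threshold depends on $k_P$, $v_d$ or $\eta$. We do not determine whether the gain is bounded at $R=R^*$.

## 5 Causal switching design

The preceding design uses the future. A *causal strategy* assigns an operation to each $y_0\in\mathcal L_\varepsilon$, so that leaders agreeing up to time $t$ receive schedules and motions agreeing up to time $t$. A vehicle is *active* if it uses CC for some leader. Communication is unrestricted.

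Let $m_N(\Delta,\Gamma)$ be the least $m$ for which, for arbitrarily small $\varepsilon$, some causal strategy meets these requirements:

- At most $m$ vehicles are active.
- Successive pulses of any one vehicle start at least $\Delta$ apart.
- Every leader in $\mathcal L_\varepsilon$ gives $\mathrm{Peak}\le\Gamma\varepsilon$.

Set $m_N=\infty$ if there is no such $m$. The required smallness of $\varepsilon$ may depend on $N$.

**Theorem 5.1.** *In the model of Section 2, there are $\Delta,\Gamma>0$ such that $m_N(\Delta,\Gamma)\le\log_2N$ for all $N$. For every fixed $\Delta,\Gamma>0$,*

$$
m_N(\Delta,\Gamma)\ge\Big(\frac12-o(1)\Big)\frac{\ln N}{\ln\ln N}.
$$

### 5.1 Construction

Each active vehicle samples its input and opposes it with pulses. The ACC vehicles ahead of it smooth that input, so the sampling error is exponentially small in their number. This lets the distances between active vehicles double.

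**Sampling error.** Let $\Phi$ be the kernel of $T$. Choose $M\ge2$ to bound both its $L^1$ norm and its total variation on $\mathbb R$. Fix $\Delta\le M^{-12}$ with $\Delta<2\pi/\omega_c$, and define

$$
\mathcal Sx=\Delta\sum_{k\in\mathbb Z}x(k\Delta)\delta_{k\Delta}.
$$

In the induced supremum norm, $\|T\|\le M$ and $\|T(1-\mathcal S)\|\le3M$. We claim that

$$
\|T^a(1-\mathcal S)T^a\|\le M^{-4a}\qquad\text{for even }a\ge4. \tag{9}
$$

The kernel $\Phi_a$ of $T^a$ satisfies $\|\Phi_a^{(j)}\|_1\le M^a$ for $j<a$, because each derivative can be placed on a different convolution factor. Put $r=a/2$ and $\varphi(s)=\Phi_a(t-s)(T^ax)(s)$. Leibniz's rule gives $\|\varphi^{(r)}\|_1\le2^rM^{2a}\|x\|$. Poisson summation then yields

$$
\Big|\int\varphi-\Delta\sum_k\varphi(k\Delta)\Big|\le\sum_{k\ne0}\Big(\frac\Delta{2\pi|k|}\Big)^r\|\varphi^{(r)}\|_1\le\Delta^rM^{2a}\|x\| .
$$

The left side is $|(T^a(1-\mathcal S)T^ax)(t)|$, which proves (9).

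**Placement of active vehicles.** Divide the followers into consecutive blocks of sizes $2a_j$, where $a_j=2^{j+1}$ and $j\ge1$. Activate vehicle $a_j+1$ of block $j$. Its platoon index is $6\cdot2^j-7\ge2^j$, so at most $\log_2N$ vehicles are active.

Define causal signals by $\tilde f_1=f_1$ and

$$
\tilde f_{n+1}=\begin{cases}T(1-\mathcal S)\tilde f_n,&n\text{ active},\\ T\tilde f_n,&\text{otherwise.}\end{cases}
$$

By (9), the input to block $j\ge2$ has norm at most $M^{-2a_j}\|f_1\|$. Within block $j$, the norm grows by a factor of at most $3M^{2a_j}$. Hence $\|\tilde f_n\|\le A\varepsilon$ for all $n$, where $A=3M^8(k_1+k_2)$.

**The strategy.** At time $k\Delta$, active vehicle $n$ starts a pulse of length

$$
\Delta\big(A\varepsilon-\tilde f_n(k\Delta)\big)/G\in[0,\,2A\Delta\varepsilon/G].
$$

For small $\varepsilon$, Lemma 2.2, applied successively, gives causal motions with $d_n=G+O_N(\varepsilon)$.

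To bound the speeds, first replace each active $w_n$ in (2) by the impulses $-\mathcal S\tilde f_n+A\varepsilon\,\mathcal S1$. By linearity, $\dot y_n$ becomes a sum of two terms. The first is $(z/D)\tilde f_n$, or $(z/D)(1-\mathcal S)\tilde f_n$ at an active vehicle, and has norm at most $C\varepsilon$. The second is

$$
A\varepsilon\sum_{j\le n,\ j\text{ active}}T^{n-j}\zeta,\qquad\zeta=(z/D)\mathcal S1 .
$$

The function $\zeta$ is bounded, $\Delta$-periodic and of mean zero. It thus has no spectrum in $(-2\pi/\Delta,2\pi/\Delta)$. Lemma 2.3 bounds the second term by $C\varepsilon$ as well.

Now restore the actual pulses. For $j<n$, the kernel of $T^{n-j}z/D$ is continuous, with a bounded, exponentially decaying derivative. Restoring the pulses of vehicle $j$ therefore changes $\dot y_n$ by $O_N(\varepsilon^2)$. For $j=n$, the pulses and the impulses each contribute at most $C\varepsilon+O_N(\varepsilon^2)$. Thus $\mathrm{Peak}\le C\varepsilon+O_N(\varepsilon^2)$, which proves the upper bound. ∎

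### 5.2 Lower Bound

Take a strategy with at most $m$ active vehicles, where $m\ge2$ and $\varepsilon$ is sufficiently small for the given $N$. Constants may now depend on $\Delta$ and $\Gamma$. We prove that, for $1\le n<n'\le N$,

$$
\text{vehicles }n+1,\dots,n'\text{ all inactive}\quad\Longrightarrow\quad n'-n\le Cnm^2\ln m. \tag{10}
$$

Applying (10) from vehicle $1$ and from each later active vehicle gives $N\le(Cm^2\ln m)^{m+1}$. The stated lower bound follows.

**A disturbance that reaches vehicle $n$.** Put

$$
L=C_1n\ln m,\qquad q=\lceil8(3/\Delta+2)mL\rceil,\qquad z_k=1+2\pi ik/L\quad(1\le k\le q).
$$

The large constant $C_1$ will be chosen after the other constants in this step. We have $|z_k|\le Cm$, $|D(z_k)|\ge1$ and $|T(z_k)|^{-1}\le Cm$.

For $\xi\in[0,1]^q$, compare the zero leader with

$$
y_0(t)=\frac{\varepsilon e^{t-L}}{C_2mq}\sum_{k=1}^q\xi_k\Big(\cos\frac{2\pi kt}L-1\Big)\mathbf 1_{[0,L]}(t).
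$$

For a suitable constant $C_2$, this leader lies in $\mathcal L_\varepsilon$. By causality, the two operations agree for $t\le0$. Let $Y_j,W_j$ be the Laplace transforms of the differences in $y_j,w_j$, divided by $\varepsilon$. Then

$$
T^{-n}Y_n=Y_0+\sum_{j\le n}\frac{W_j}{DT^j},\qquad Y_0(z_k)=\frac{Le^{-L}}{2C_2mq}\,\xi_k . \tag{11}
$$

In CC mode, $\ddot y_j\ge G/2$, so every pulse lasts at most $4\Gamma\varepsilon/G$. Lemma 3.1 on unit windows gives $0<d_j\le2G$. Each pulse therefore has area at most $8\Gamma\varepsilon$. Replacing the pulses on $[0,\infty)$ by point masses at their starting times changes (11) at $z_k$ by $o(1)$ as $\varepsilon\to0$.

For large $C_1$, the pulses starting after time $3L$ contribute at most

$$
(Cm)^{n+1}e^{-3L}\le e^{-2L}.
$$

The two operations together have at most $2m(3L/\Delta+2)\le q/4$ remaining pulses. Their contributions have the form in Lemma 3.2, with $A_{jk}=1/(D(z_k)T(z_k)^j)$ for $j\le n$. The factors $e^{-t}$ are absorbed into the real amplitudes.

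Apply that lemma to the $q$ real parts, with $\mathcal V=\{0\}$, $\beta=\frac12$ and $H=2q+1$. The set $\mathcal M$ does not depend on the operations, so $\xi$ can be chosen beforehand at distance at least $cq^{-4}$ from it. For some $k$, (11) now gives

$$
|T(z_k)^{-n}Y_n(z_k)|\ge ce^{-L}m^{-6}L^{-4}-e^{-2L}-o(1)\ge e^{-2L},
$$

provided $C_1$ is large. Also $|T(z_k)|^n\ge(Cm)^{-n}\ge e^{-L}$. Hence

$$
|Y_n(z_k)|\ge e^{-3L}. \tag{12}
$$

**Amplification by inactive vehicles.** String instability and continuity give $0<\sigma<\frac12$ and a segment of the line $\operatorname{Re}z=\sigma$ on which $|T|\ge\lambda_0>1$. The peak bound gives $|Y_j|\le2\Gamma/\sigma^2$ throughout $\operatorname{Re}z\ge\sigma$, for every follower $j$. Since $Y_{n'}=T^{n'-n}Y_n$, we have $|Y_n|\le C\lambda_0^{-(n'-n)}$ on the segment.

For a bounded holomorphic function in a half-plane, the logarithm of its modulus is at most the Poisson integral of its boundary values. The segment has Poisson weight at least $c/m^2$ at $z_k$. Together with (12), this yields

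$$
-3L\le C-c\,(n'-n)/m^2 .
$$

This proves (10) and completes the proof of Theorem 5.1. ∎

## 6 Numerical results

The calibrated parameters in [6] are $k_1=0.053\ \mathrm{s^{-2}}$, $k_2=0.293\ \mathrm{s^{-1}}$ and $\tau=0.937$ s. They give

$$
\omega_c\approx0.273\ \mathrm{rad/s},\qquad R^*\approx5.21\ \text{switches per minute}.
$$

The threshold is one switch every 11.5 s, or one CC pulse every 23.0 s, for the entire platoon. Table 1 evaluates (4) directly, with no simulation.

**Table 1.** Optimal small-signal growth factor per vehicle, with advance knowledge of the leader.

| Total switches per minute | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda(R)$ | 1.155 | 1.144 | 1.114 | 1.073 | 1.030 | 1.001 |

These factors describe long platoons under worst-case disturbances. They are not directly comparable with the percentages that [6] reports for ten vehicles and one measured trajectory.

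## 7 Conclusion

Shang and Wang obtain local string stability by blending CC and ACC in every vehicle. For small disturbances of a leader whose motion is known, one vehicle using pure modes is enough. The critical switching rate is the Nyquist rate of the band that ACC amplifies, and (4) gives the best possible growth factor at every lower rate. For causal switching with a fixed minimum time between pulses, the number of switching vehicles must grow with the platoon. Logarithmically many suffice when that time is short enough.

The designs run on the whole time axis and keep the spacing near its ACC equilibrium, so they address stability without a substantial change in throughput. Start-up transients, noise, actuator lag and large disturbances lie outside the analysis. The behavior at $R=R^*$ and the factor $\ln\ln N$ in Theorem 5.1 remain open.
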